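# Deterministic Gradient Methods Need ε^(−11/6) Evaluations to Minimize the Maximum of Many Nonconvex Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many evaluations are needed to find an approximate stationary point of the maximum of $m$ smooth functions, when one evaluation returns the values and gradients of all of them. The tolerance $\varepsilon$ is imposed on the gradient of the Lagrangian and on the total violation of complementarity. The Hessians are bounded and Lipschitz continuous and the initial gap is bounded, but no bound is placed on the gradients. For one function, $O(\varepsilon^{-7/4})$ evaluations are known to suffice. We prove that for a maximum every deterministic method needs order $\varepsilon^{-11/6}$ evaluations, even if all the functions are quadratic and both $m$ and the dimension are polynomial in $1/\varepsilon$. If $m$ may be exponentially large, order $\varepsilon^{-2}$ is needed, and Han's method with a constant matrix is optimal. A secant method shows that these bounds are sharp up to a factor $(\log 1/\varepsilon)^{1/6}$.

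## 1. Introduction

The subject of this paper is the cost of minimizing

$$\gamma(x)=\max_{i=1,\dots,m} f_i(x),\qquad x\in R^n, \tag{1.1}$$

where the $f_i$ are twice continuously differentiable and need not be convex. We assume that

$$\|f_i''(x)\|\le L,\qquad \|f_i''(x)-f_i''(\tilde x)\|\le M\|x-\tilde x\|,\qquad \gamma(0)-\inf\gamma\le\Delta . \tag{1.2}$$

We call $x$ **$(\varepsilon,\delta)$-stationary** if there is a vector $v\ge0$ with $\sum v_i=1$ such that

$$\Big\|\sum_i v_if_i'(x)\Big\|\le\varepsilon,\qquad \sum_i v_i\big(\gamma(x)-f_i(x)\big)\le\delta . \tag{1.3}$$

For $\delta=\varepsilon$ this is the test in Han's analysis of variable metric methods for (1.1) [5, Theorem 3.7], except that Han bounds each term of the second sum separately. We bound the sum because the termwise condition can be made vacuous by listing each function many times.

Han's purpose was to carry the efficiency of smooth minimization over to (1.1) by learning curvature from gradients. For smooth problems the worst-case value of such learning is now known. It lowers the number of gradient evaluations from order $\varepsilon^{-2}$ to order $\varepsilon^{-7/4}$ [1, 6], and no further [11, 12]. For (1.1), methods that linearize the $f_i$ need $O(\varepsilon^{-2})$ evaluations [3, 4]. It is natural to ask whether some better use of the gradients attains the smooth rate.

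We show that no deterministic method does so uniformly in $m$. An *evaluation* returns $f_i(x)$ and $f_i'(x)$ for every $i$. A method may store everything it sees and do unlimited computation between evaluations. Put $Q=L\Delta/\varepsilon^2$. Our main result, Theorem 3.4, says that for every integer $g\ge1$ with $\Delta\ge C(\delta+g\varepsilon^2/L)$, every deterministic method needs

$$c\,Q\,\min\Big\{1,\Big(\frac{g\,\varepsilon^2}{L\delta}\Big)^{1/6}\Big\} \tag{1.4}$$

evaluations on some problem with at most $Q^{Cg}$ quadratic functions. For $g=1$ and $\delta=\varepsilon$ this is of order $\varepsilon^{-11/6}$. In Section 4 we check that (1.4) is sharp, in the sense that for $\varepsilon^2/L\le\delta\le\Delta$ a secant method attains it with $\log m$ in place of $g$, plus the cost of the smooth problem.

The lower bound needs $m$ and $n$ to grow with $1/\varepsilon$, and the gradients in its examples also grow polynomially. It makes no claim about fixed $m$, a fixed bound on the gradients, or randomized methods.

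Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $t_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. The Construction

We first define a model problem with sign constraints. We then hide its variables and replace the constraints by a penalty. Fix positive integers $K,g,S$ and put

$$P=gK^4,\qquad N=S\big(P(K+2)+1\big),\qquad D=4N .$$

The model has $S$ stages. Stage $s$ has a vector $a_s=(a_{s,1},\dots,a_{s,P})$, a scalar $w_s$ and a vector $y_s\in R^{gD}$. Let $z$ collect these variables, and let $Z$ be the cone on which all $a_{s,j}$ and $w_s$ are nonnegative.

Divide the coordinates of $R^{gD}$ into $g$ groups of size $D$. For each $s$ let $e_{s,1},\dots,e_{s,P}$ be orthonormal vectors, $K^4$ of them supported in each group, with

$$\|e_{s,j}\|_\infty\le\sqrt{2/D}. \tag{2.1}$$

Write $y_{s,j}=e_{s,j}^Ty_s$. Let $V$ be the set of the $(2D)^g$ vectors that have exactly one nonzero entry in each group, equal to $\pm16K^2\sqrt D$. Applying the Cauchy–Schwarz inequality in each group, and using (2.1), we have

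$$\max_{\nu\in V}\nu^Tb\ge16\sum_{j=1}^Pe_{s,j}^Tb\quad(b\in R^{gD}),\qquad |\nu^Te_{s,j}|\le23K^2\le 23\sqrt P\quad(\nu\in V). \tag{2.2}$$

Define

$$b_s=\tfrac12\sum_{j=1}^Pa_{s,j}^2e_{s,j}-y_s,\qquad T_s=\sum_{r=s}^Sw_r^2,$$

$$\varphi_s=-5000Ps-8T_s+\|y_s\|^2-8\|a_s\|^2+\max_{\nu\in V}\nu^Tb_s\qquad(1\le s\le S),$$

and $\varphi_{S+1}=-5000P(S+1)$. The first inequality in (2.2) gives

$$\varphi_s\ge-5000Ps-8T_s+\sum_j(y_{s,j}^2-16y_{s,j})\ge-5000Ps-8T_s-64P. \tag{2.3}$$

With the conventions $w_0=2$ and $a_{s,P+1}=w_s$, let

$$U=\|z\|^2-\sum_{s=1}^S\Big(w_{s-1}a_{s,1}+\sum_{j=1}^Py_{s,j}a_{s,j+1}\Big),\qquad \Gamma=U+\max_{1\le s\le S+1}\varphi_s . \tag{2.4}$$

The products in $U$ join the variables in disjoint paths of at most three vertices. Hence

$$U\ge\tfrac14\|z\|^2-2\|z\|\ge\tfrac18\|z\|^2-8. \tag{2.5}$$

The function $\Gamma$ is a maximum of quadratics, which we call its *pieces*.

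The mechanism is as follows. In the active stage each $a_{s,j}$ has negative curvature and cannot be negative. Once it is pushed upward, only a positive multiplier in the direction $e_{s,j}$ can hold it. That multiplier pushes $y_{s,j}$, which pushes $a_{s,j+1}$. The last variable $w_s$ has no multiplier to hold it. This argument makes no use of complementarity, so a generous tolerance $\delta$ does not help a method inside a stage. Complementarity serves only to separate the stages.

Next we lengthen each link between $y_{s,j}$ and $a_{s,j+1}$. For each pair $(s,j)$, introduce free scalars $u_1,\dots,u_K$, and put $u_0=y_{s,j}/\sqrt K$ and $u_{K+1}=a_{s,j+1}/\sqrt K$. Let $\tilde u_l$ be $u_l$ minus the linear interpolant of $u_0$ and $u_{K+1}$, and define

$$Y_{s,j}=\frac{K(K+1)}2\sum_{l=0}^K(\tilde u_{l+1}-\tilde u_l)^2,\qquad Y=\sum_{s,j}Y_{s,j}.$$

A direct calculation gives

$$-y_{s,j}a_{s,j+1}+Y_{s,j}=-\tfrac12y_{s,j}^2-\tfrac12a_{s,j+1}^2+\frac{K(K+1)}2\sum_{l=0}^K(u_{l+1}-u_l)^2. \tag{2.6}$$

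Thus $U+Y$ contains no product of $y_{s,j}$ with $a_{s,j+1}$. We record two further facts. The least eigenvalue of the second difference matrix of order $K$ is at least $4/(K+1)^2$, so $Y\ge\|\tilde u\|^2$. Also, all the interpolants together, at the positions $1\le l\le K$, have norm at most $\|z\|$.

Finally we hide the variables. Let $C_1$ be a large absolute integer, fixed in Lemma 3.2, and put

$$n_0=4C_1^2N^9,\qquad \rho=C_1N^5 .$$

The vector $x$ consists of the blocks $y_s$, together with one block of $n_0$ coordinates for each scalar $a_{s,j}$, $w_s$ and $u_l$. The value of such a scalar is $h^Tx$, where $h$ is a unit vector supported in its block. The blocks of the $a_{s,j}$ and $w_s$ are called *signed*. For a signed block we require $h$ to lie within distance $1/(C_1N^4)$ of one of the coordinate unit vectors of that block.

Let $W(x)$ be the sum, over the blocks of length $n_0$, of the squared norm of the component orthogonal to $h$. Let $\operatorname{viol}(x)$ be the maximum of $0$ and of $-x_i$ over all coordinates $i$ in signed blocks. The hard function is

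$$\gamma_0(x)=\Gamma(z)+Y+W(x)+\rho\operatorname{viol}(x). \tag{2.7}$$

It is a maximum of quadratics on the whole space, and their number is at most

$$\big(S(2D)^g+1\big)(1+Nn_0). \tag{2.8}$$

Their Hessians have norm at most $60K^2$. Indeed, $U+Y+W$ contributes at most $6+4K(K+1)$ by (2.6), and a piece of $\varphi_s$ contributes at most $16+23K^2$ by (2.2). Since $\gamma_0(0)=-5000P$ and $\gamma_0\ge-8-5000P(S+1)$, we also have

$$\gamma_0(0)-\inf\gamma_0\le5008PS. \tag{2.9}$$

We close this section by relating the construction to earlier work. Choosing hidden directions orthogonal to past queries goes back to Nemirovski and Yudin [7], and we use it in the form given by Carmon, Duchi, Hinder and Sidford [2]. The tridiagonal chain in (2.6) is Nesterov's [8]. Its use as a delay between nonconvex variables appears in Zhou's $\varepsilon^{-7/4}$ lower bound for smooth functions [12]. What is new here is the chain of forced multipliers, together with its realization in hidden directions by the fixed polytope with vertex set $V$.

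A recent preprint [13] shows that an $\varepsilon^{-2}$ barrier persists for constrained problems despite higher-order smoothness. The case $\delta\le\varepsilon^2/L$ of our theorem is a statement of that kind. By Section 4, no such barrier holds when $\delta=\varepsilon$ and $m$ is polynomial in $1/\varepsilon$. Another preprint [14] asks whether nonconvex constraints must worsen the unconstrained rates, and recovers those rates under its own assumptions. Corollary 3.5 shows that they cannot be recovered uniformly in the number of constraints.

## 3. The Lower Bound

We begin with the model problem.

**Lemma 3.1:** *Let $z\in Z$ satisfy $w_S\le1$. Then no convex combination $\mathcal L$ of the pieces of $\Gamma$ satisfies*

$$\mathcal L(z)+\mathcal L'(z)(\tilde z-z)\ge\Gamma(z)-P-\|\tilde z-z\|\qquad\text{for all }\tilde z\in Z. \tag{3.1}$$

**Proof:** Suppose that $\mathcal L$ satisfies (3.1). Let $\lambda_s$ be the total weight of the pieces of $\varphi_s$, and put $\Lambda_s=\lambda_1+\dots+\lambda_s$. The maximum over $V$ in $\varphi_s$ contributes a term $v_s^Tb_s$ with $v_s\in\lambda_s\operatorname{conv}V$. Put $v_{s,j}=v_s^Te_{s,j}$, so that $|v_{s,j}|\le23\sqrt P\lambda_s$ by (2.2).

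Taking $\tilde z=z+td$ in (3.1) and letting $t\to\infty$, we get

$$\mathcal L'(z)d\ge-\|d\|\qquad(d\in Z). \tag{3.2}$$

Use the conventions $y_{s,0}=w_{s-1}$ and $a_{S+1,1}=0$. For $1\le j\le P$, the derivatives of $\mathcal L$ with respect to $a_{s,j}$, $y_{s,j}$ and $w_s$ are, respectively,

$$(2-16\lambda_s+v_{s,j})a_{s,j}-y_{s,j-1}, \tag{3.3}$$

$$\sigma_{s,j}:=(2+2\lambda_s)y_{s,j}-a_{s,j+1}-v_{s,j}, \tag{3.4}$$

$$(2-16\Lambda_s)w_s-y_{s,P}-a_{s+1,1}. \tag{3.5}$$

Because the $y_s$ are free, (3.2) gives $\sum\sigma_{s,j}^2\le1$. Because $a_{s,j+1}\ge0$, we have

$$y_{s,j}\ge\frac{v_{s,j}+\sigma_{s,j}}{2+2\lambda_s}. \tag{3.6}$$

*Step 1. If $T_s>50P$, then $\Lambda_s\le\frac14$.*

By (3.6) and $\sum\lambda_r\le1$, the vector with entries $(-y_{r,P})_+$, $1\le r\le S$, has norm at most $(23\sqrt P+1)/2\le12\sqrt P$. Suppose that $\Lambda_s>\frac14$. Apply (3.2) to the direction whose $w_r$-component is $w_r$ for $r\ge s$ and whose other components vanish. By (3.5),

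$$-\sqrt{T_s}\le-2T_s+12\sqrt P\sqrt{T_s}.$$

Hence $T_s\le(13/2)^2P<50P$, which proves the claim.

*Step 2. If $1\le s\le S$ and $T_s\le100P$, then $\Lambda_s\ge\frac34$.*

Obtain $\tilde z$ from $z$ by halving $a_r$ and $w_r$ and setting $y_r=0$, for every $r>s$. Put $d=\tilde z-z$ and $\Phi=\max_r\varphi_r(z)$. We linearize each term at $z$ and evaluate the linearization at $\tilde z$.

For $r>s$, the terms $a_{r,j}^2$, $w_r^2$ and $b_r$ become zero, and $\|y_r\|^2$ becomes $-\|y_r\|^2$. So the linearized pieces of $\varphi_r$ are at most $-5000P(s+1)$ when $r>s$. They are at most $\Phi+8T_s\le\Phi+800P$ when $r\le s$.

For the common term we have, when $s<S$,

$$U'(z)d=-\sum_{r>s}\big(\|a_r\|^2+w_r^2+2\|y_r\|^2\big)+\tfrac32\sum_{r>s}\sum_{j=1}^Py_{r,j}a_{r,j+1}+\sum_{r>s+1}w_{r-1}a_{r,1}+\tfrac12w_sa_{s+1,1}.$$

Use $\frac32ya\le\frac32y^2+\frac38a^2$ in the second sum, and $wa\le\frac12(w^2+a^2)$ in the remaining products. This yields

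$$U'(z)d\le-\tfrac18\sum_{r>s}\big(\|a_r\|^2+w_r^2\big)-\tfrac12\sum_{r>s}\|y_r\|^2+\tfrac12w_s^2\le-\tfrac12\|d\|^2+50P.$$

The last bound also holds for $s=S$, where $d=0$. Substituting these estimates in (3.1), we obtain

$$(1-\Lambda_s)\big(\Phi+5000P(s+1)\big)\le P+\|d\|-\tfrac12\|d\|^2+850P\le852P.$$

By (2.3), $\Phi+5000P(s+1)\ge4136P$. Therefore $1-\Lambda_s<\frac14$.

*Step 3. The contradiction.*

Let $s$ be the first index with $T_s\le50P$. It exists because $T_S\le1$. Step 2 gives $\Lambda_s\ge\frac34$. If $s>1$, Step 1 gives $\Lambda_{s-1}\le\frac14$. Step 2 then shows that $T_{s-1}>100P$, and so $w_{s-1}^2>50P$. Thus, whether or not $s=1$,

$$\lambda_s\ge\tfrac12,\qquad y_{s,0}=w_{s-1}>1.$$

Suppose that $y_{s,j-1}>1$. By (3.2) the derivative (3.3) is at least $-1$, so $(2-16\lambda_s+v_{s,j})a_{s,j}>0$. Since $a_{s,j}\ge0$, this forces $v_{s,j}>16\lambda_s-2\ge6$. Then (3.6) gives $y_{s,j}>\frac54$.

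By induction $y_{s,P}>1$. The derivative (3.5) is therefore less than $-1$, contrary to (3.2). ∎

The next lemma transfers this conclusion to the unconstrained function (2.7).

**Lemma 3.2:** *If $C_1$ is a sufficiently large absolute constant, then no point $x$ at which $w_S=0$ is $(\frac14,\frac P2)$-stationary for $\gamma_0$.*

**Proof:** Suppose that $x$ is such a point. Let $f$ be the convex combination of the quadratics of $\gamma_0$ given by (1.3). Then

$$f(x)+f'(x)d\ge\gamma_0(x)-\tfrac P2-\tfrac14\|d\|\qquad\text{for all }d. \tag{3.7}$$

We first bound $x$. The constants $C$ in this proof do not depend on $C_1$. Take $d=-x/2$. Since $f$ is quadratic, the left side of (3.7) equals $f(0)+\frac12f'(0)x$. Here $f(0)\le0$, and every $\nu\in V$ has norm $16\sqrt{PD}\le32N$. So the left side is at most $17N\|x\|+\frac\rho2\operatorname{viol}(x)$. By (2.5) and the two facts recorded after (2.6),

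$$\|x\|^2=\|z\|^2+\|u\|^2+W\le3\|z\|^2+2Y+W\le24(U+8+Y+W).$$

Using also $\max_s\varphi_s\ge\varphi_{S+1}\ge-CN$, we deduce from (3.7) that

$$\tfrac1{24}\|x\|^2+\tfrac\rho2\operatorname{viol}(x)\le18N\|x\|+CN.$$

It follows that

$$\|x\|\le CN,\qquad \operatorname{viol}(x)\le C/(C_1N^3). \tag{3.8}$$

Now replace the vector $h$ of each signed block by its nearby coordinate vector, and call that coordinate *marked*. We use bars for the functions so obtained. Let $\bar x$ be $x$ with each marked coordinate replaced by its positive part. By (3.8), $\|\bar x-x\|\le C/(C_1N^{5/2})$.

Without its penalty term, each quadratic of $\gamma_0$ has the form $G(Ax)$ plus the squared norms of the blocks of length $n_0$, where $Ax=(z,u)$. Here $\|G''\|\le CK^2\le CN$ and $\|G'(0)\|\le CN$. Moreover $\|A\|=\|\bar A\|=1$ and $\|A-\bar A\|\le1/(C_1N^4)$. Hence the value and the gradient of this quadratic at $x$ differ from those of its barred version at $\bar x$ by at most $C/C_1$. We choose $C_1$ so large that this is at most $\frac14$.

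Let $z$ now denote the model vector of $\bar x$ under $\bar A$. Then $z\in Z$. Since $w_S$ vanished at $x$, its new value is at most $\|x\|/(C_1N^4)$, which is at most $1$ when $C_1$ is large.

Given $\tilde z\in Z$, define a displacement $d$ as follows. It changes the marked coordinates and the blocks $y_s$ by the components of $\tilde z-z$. It moves each $u$-block along its vector $h$ so that the barred differences $\tilde u$ stay fixed. This displacement has three properties:

- $\|d\|^2\le2\|\tilde z-z\|^2$, by the bound on the interpolants.
- $\bar Y$ and $\bar W$ are constant along $d$.
- $\operatorname{viol}(x+d)\le\operatorname{viol}(x)$, because a marked coordinate $x_i$ is moved to a value at least $\min\{x_i,0\}$.

The penalty part of $f$ is affine and is bounded above by $\rho\operatorname{viol}$. By the third property, (3.7) remains true for this $d$ when the penalty is deleted from both sides. Now pass to the barred functions at $\bar x$ and cancel $\bar Y+\bar W$. We obtain a convex combination $\mathcal L$ of the pieces of $\Gamma$, independent of $\tilde z$, with

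$$\mathcal L(z)+\mathcal L'(z)(\tilde z-z)\ge\Gamma(z)-\tfrac P2-\tfrac12-\tfrac12\|d\|\ge\Gamma(z)-P-\|\tilde z-z\|.$$

This contradicts Lemma 3.1. ∎

It remains to keep $w_S$ hidden from the method.

**Lemma 3.3:** *For every deterministic method that makes at most $N-1$ evaluations, the vectors $h$ and $e_{s,j}$ can be chosen, subject to the conditions of Section 2, so that $w_S=0$ at the point the method returns.*

**Proof:** List the scalars stage by stage, each stage in the order

$$a_{s,1},\ y_{s,1},\ u_1,\dots,u_K,\ a_{s,2},\ y_{s,2},\ u_1,\dots,u_K,\ \dots,\ a_{s,P},\ y_{s,P},\ u_1,\dots,u_K,\ w_s .$$

The list has $N$ entries. Write them as $h_1^Tx,\dots,h_N^Tx$, so that the $e_{s,j}$ occur among the $h_k$.

By (2.6), each quadratic of $\gamma_0$ is a sum of terms of four kinds:

1. terms that do not involve the $h_k$;
2. the term $-2h_1^Tx$;
3. fixed multiples of squares of listed scalars, or of products of neighbors in the list;
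4. the terms $\frac12(\nu^Te_{s,j})a_{s,j}^2$.

In the last kind, $e_{s,j}$ immediately follows the vector of $a_{s,j}$ in the list. Consequently, if $x$ is orthogonal to $h_k,\dots,h_N$, then all values and gradients at $x$ are determined by $x$ and $h_1,\dots,h_k$.

We may assume that exactly $N-1$ evaluations are made, and we regard the returned point as query number $N$. After seeing query $k$, we choose $h_k$ orthogonal to the first $k$ queries and answer using $h_1,\dots,h_k$. The preceding paragraph shows that all answers agree with the final function. At the returned point $w_S=h_N^Tx=0$.

We must check that such choices are possible. For a $u$-block this is clear from $n_0>N$.

For a signed block, let $\Pi$ be the orthogonal projection onto the span of the queries restricted to that block. Its trace is at most $N$. So some coordinate unit vector $E$ satisfies $\|\Pi E\|\le\sqrt{N/n_0}=1/(2C_1N^4)$. The normalization of $E-\Pi E$ is within $2\|\Pi E\|$ of $E$, as required.

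For $e_{s,j}$, consider the vectors supported in its group that are orthogonal to the queries and to the earlier $e_{s,i}$. They form a subspace of dimension at least $D-2N=D/2$. A vertex of the intersection of this subspace with the cube $[-1,1]^D$ has at least $D/2$ entries equal to $\pm1$. Its normalization satisfies (2.1). ∎

We can now prove the main result.

**Theorem 3.4:** *There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\varepsilon,\delta>0$ and an integer $g\ge1$ satisfy $\Delta\ge C(\delta+g\varepsilon^2/L)$, and put $Q=L\Delta/\varepsilon^2$. Suppose that a deterministic method makes at most*

$$c\,Q\,\min\Big\{1,\Big(\frac{g\,\varepsilon^2}{L\delta}\Big)^{1/6}\Big\}$$

*evaluations. Then there is a problem (1.1) with $m\le Q^{Cg}$ quadratic functions of $n\le Q^C$ variables, satisfying (1.2) with $M=0$, on which the returned point is not $(\varepsilon,\delta)$-stationary.*

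**Proof:** Put

$$K=\Big\lceil\Big(\frac{L\delta}{g\varepsilon^2}\Big)^{1/6}\Big\rceil,\qquad \beta=\frac{240K^2\varepsilon}{L},\qquad \kappa=\frac{960K^2\varepsilon^2}{L},\qquad S=\Big\lfloor\frac{\Delta}{5008\,\kappa P}\Big\rfloor .$$

We have $\kappa P=960gK^6\varepsilon^2/L\le C(\delta+g\varepsilon^2/L)$. So $S\ge1$ if the constant in the hypothesis is large enough.

Let $\gamma(x)=\kappa\gamma_0(x/\beta)$, with each quadratic scaled in the same way. The Hessians have norm at most $60K^2\kappa/\beta^2=L$. The initial gap is at most $\Delta$ by (2.9). Since $\kappa/\beta=4\varepsilon$ and $\kappa P/2\ge\delta$, an $(\varepsilon,\delta)$-stationary point of $\gamma$ gives a $(\frac14,\frac P2)$-stationary point of $\gamma_0$. By Lemmas 3.2 and 3.3, a method that makes at most $N-1$ evaluations fails for some choice of the hidden vectors.

Finally, $SPK\le N\le4SPK$, so that $cQ/K\le N\le Q$. As $N\ge4$, the lower estimate gives the stated number of evaluations. The upper estimate, with (2.8), gives the bounds on $m$ and $n$. ∎

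The theorem applies at once to smooth constrained optimization.

**Corollary 3.5:** *Fix $L$ and $\Delta$, and consider the quadratically constrained programs*

$$\min t\quad\text{s.t.}\quad f_i(x)-t\le0,\qquad i=1,\dots,m,$$

*with data satisfying (1.2) and with $m,n$ bounded by a sufficiently large power of $1/\varepsilon$. Suppose that a deterministic method always finds $(x,t)$ and multipliers $\lambda\ge0$ for which the gradient of the Lagrangian, the largest constraint violation and $\sum\lambda_i|f_i(x)-t|$ are all at most $\varepsilon$. Then, for small $\varepsilon$, it needs order $\varepsilon^{-11/6}$ evaluations in the worst case.*

**Proof:** For $\varepsilon\le\frac12$ the conditions give $\sum\lambda_i\ge\frac12$ and $\gamma(x)\le t+\varepsilon$. Thus $x$ is $(2\varepsilon,3\varepsilon)$-stationary with $v=\lambda/\sum\lambda_i$. Apply Theorem 3.4 with $g=1$. ∎

These programs are strictly feasible and satisfy the Mangasarian–Fromovitz condition everywhere, and their multipliers sum to one. The difficulty is therefore not caused by unbounded multipliers.

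## 4. Sharpness

In this section we show that the exponent $\frac16$ in Theorem 3.4 cannot be lowered. The symbols introduced in Sections 2 and 3 are no longer needed and some are reused. We assume $m\ge2$ and $\varepsilon^2/L\le\delta\le\Delta$. We write $f=(f_1,\dots,f_m)^T$ and denote its Jacobian by $J$.

Consider first Han's method with the constant matrix $LI$ and unit steps. Let $p$ be its step at $x$, and let $v$ solve its dual quadratic program. The Hessian bound and duality give

$$\gamma(x)-\gamma(x+p)\ge\sum_iv_i\big(\gamma(x)-f_i(x)\big)+\frac{\|J(x)^Tv\|^2}{2L}.$$

The right side exceeds $\varepsilon^2/(2L)$ unless (1.3) holds. So this method needs at most $2Q+1$ evaluations.

To do better, we add secant information to Han's dual program. The other ingredients are exponential smoothing of the maximum, as in [9], and minimization of a residual over earlier directions, as in the conjugate residual method [10]. Put

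$$\eta=\frac\varepsilon2,\qquad \mu=\frac{\delta}{2\log m},\qquad r=\min\Big\{\Big(\frac{\eta}{4M}\Big)^{1/2},\Big(\frac{\eta\mu}{16L^2}\Big)^{1/3}\Big\},\qquad \tau=\eta r,\qquad t=\frac r\eta ,$$

where the first entry of the minimum is omitted if $M=0$. Let $T$ be the least even integer with $T\ge2\sqrt{Lr/\eta}$. Then

$$Mr^3\le\tau/4,\qquad L^2r^4/\mu\le\tau/16,\qquad Lr^2/T^2\le\tau/4. \tag{4.1}$$

The merit function is $F=\mu\log\sum_i\exp(f_i/\mu)$, which satisfies $\gamma\le F\le\gamma+\delta/2$.

The method proceeds in cycles, the first starting at the origin. At the start $x$ of a cycle, put $J=J(x)$ and $\pi_i=\exp((f_i(x)-F(x))/\mu)$. For a probability vector $v$, let $\mathrm{KL}(v)=\sum v_i\log(v_i/\pi_i)$. For $k=0,\dots,T-1$, solve the convex problem

$$q_k=\min\Big\{\Big\|J^Tv+\sum_{j<k}\theta_jy_j\Big\|^2+\frac\mu t\mathrm{KL}(v)\ :\ v\ge0,\ \sum v_i=1,\ 0\le\theta_j\le\frac1T\Big\}. \tag{4.2}$$

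Let $u_k$ be the vector inside the norm at a solution. If $q_k\le\eta^2$, stop and return $x+\sum_{j<k}\theta_jp_j$. Otherwise set

$$p_k=-\frac{\tau}{q_k}u_k,\qquad y_k=\big(J(x+p_k)-J\big)^T\pi .$$

If all $T$ steps are completed, the next cycle starts at $x+\bar p$, where $\bar p=\frac1{2T}\sum_kp_k$.

For the analysis, put $H=\sum\pi_if_i''(x)$ and

$$\ell(w)=\max_v\big\{v^TJw-\tfrac\mu2\mathrm{KL}(v)\big\}.$$

The function $\ell$ is convex and $\ell(0)=0$. We have $\|p_k\|\le r$ and $\|y_k-Hp_k\|\le Mr^2/2$. We use Pinsker's inequality $\mathrm{KL}(v)\ge\frac12\|v-\pi\|_1^2$ and the identity

$$F(x+w)-F(x)=\max_v\big\{v^T(f(x+w)-f(x))-\mu\,\mathrm{KL}(v)\big\}. \tag{4.3}$$

**Lemma 4.1:** *Every $p_k$ satisfies*

$$\ell(p_k)\le-\frac\tau2-\frac1T\sum_{j<k}(p_k^Ty_j)_+ . \tag{4.4}$$

*If the cycle is completed, then $F(x+\bar p)\le F(x)-\tau/8$.*

**Proof:** Let $(v,\theta)$ solve (4.2). Optimality in $v$ says that $v$ attains the maximum defining $\ell(-tu_k)$. Optimality in $\theta$ gives $-u_k^T\sum\theta_jy_j=\frac1T\sum_{j<k}(-u_k^Ty_j)_+$. Hence

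$$\ell(-tu_k)=-t\Big[\|u_k\|^2+\frac\mu{2t}\mathrm{KL}(v)-u_k^T\sum\theta_jy_j\Big]\le-t\Big[\frac{q_k}2+\frac1T\sum_{j<k}(-u_k^Ty_j)_+\Big].$$

Since $p_k=(\eta^2/q_k)(-tu_k)$ and $\eta^2/q_k<1$, convexity gives (4.4).

Now suppose that the cycle is completed. The solution of one problem (4.2) is feasible for the next, so convexity gives $\|u_k-u_{k+1}\|^2\le q_k-q_{k+1}$. Therefore

$$\Big\|\frac{u_k}{q_k}-\frac{u_{k+1}}{q_{k+1}}\Big\|^2=\frac{\|u_k-u_{k+1}\|^2}{q_kq_{k+1}}+\Big(\frac1{q_{k+1}}-\frac1{q_k}\Big)\Big(\frac{\|u_{k+1}\|^2}{q_{k+1}}-\frac{\|u_k\|^2}{q_k}\Big)\le\frac2{q_{k+1}}-\frac2{q_k}.$$

Summing, we obtain $\sum\|p_{k+1}-p_k\|^2\le2r^2$.

Let $B=\sum_{j<k<T}(p_k^Ty_j)_+$. For $j<k$ we have $p_k^THp_j\le(p_k^Ty_j)_++Mr^3/2$. For even $k$ we have

$$p_k^THp_k+p_{k+1}^THp_{k+1}\le L\|p_{k+1}-p_k\|^2+2p_{k+1}^THp_k .$$

These inequalities and (4.4) give

$$\tfrac12\bar p^TH\bar p\le\frac{Lr^2}{4T^2}+\frac{B}{2T^2}+\frac{Mr^3}{16},\qquad \ell(\bar p)\le-\frac\tau4-\frac B{2T^2}. \tag{4.5}$$

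For any $w$, the vector $b=f(x+w)-f(x)-Jw$ satisfies $\|b\|_\infty\le L\|w\|^2/2$. Pinsker's inequality then gives $(v-\pi)^Tb-\frac\mu2\mathrm{KL}(v)\le L^2\|w\|^4/(4\mu)$. So (4.3) yields

$$F(x+w)-F(x)\le\ell(w)+\tfrac12w^THw+\frac{M\|w\|^3}6+\frac{L^2\|w\|^4}{4\mu}.$$

Take $w=\bar p$, which has norm at most $r/2$. By (4.5) and (4.1), the right side is at most $\tau(-\frac14+\frac1{16}+\frac1{64}+\frac1{192}+\frac1{1024})\le-\tau/8$. ∎

**Lemma 4.2:** *The returned point is $(\varepsilon,\delta)$-stationary.*

**Proof:** Let $(v,\theta)$ solve the last problem (4.2), and put $w=\sum\theta_jp_j$. Then $\|w\|\le r$, $\|u_k\|\le\eta$ and $\mu\,\mathrm{KL}(v)\le\tau$. Write

$$J(x+w)^Tv=u_k+\big(J(x+w)-J\big)^T(v-\pi)+\Big[\big(J(x+w)-J\big)^T\pi-\sum\theta_jy_j\Big].$$

The norm of this vector is at most $\eta+Lr\sqrt{2\tau/\mu}+Mr^2$, which is at most $2\eta=\varepsilon$ by (4.1).

By (4.4) and convexity, $\ell(w)\le0$. So (4.3) gives $\gamma(x+w)\le F(x)+Lr^2/2$. From $f_i(x)=F(x)+\mu\log\pi_i$ we get

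$$v^Tf(x)\ge F(x)-\mu\,\mathrm{KL}(v)-\mu\log m\ge F(x)-\tau-\delta/2 .$$

Also $v^TJw=w^T(u_k-\sum\theta_jy_j)\ge-\tau-Lr^2$. Combining these estimates with Taylor's theorem, we find

$$\gamma(x+w)-v^Tf(x+w)\le\delta/2+2\tau+2Lr^2 .$$

We have $\eta^2/L\le\delta/4$ and $\mu\le\delta/(2\log2)$. Thus $(Lr^2)^3\le\eta^2\mu^2/(256L)$ gives $Lr^2\le0.08\,\delta$, and then $\tau=\sqrt{(\eta^2/L)Lr^2}\le0.15\,\delta$. The right side above is therefore at most $\delta$. ∎

**Theorem 4.3:** *Let (1.2) hold, with $m\ge2$ and $\varepsilon^2/L\le\delta\le\Delta$. A deterministic method that is given $L$ and $M$ finds an $(\varepsilon,\delta)$-stationary point with at most*

$$C\,Q\,\min\Big\{1,\ \Big(\frac{M\varepsilon}{L^2}\Big)^{1/4}+\Big(\frac{\varepsilon^2\log m}{L\delta}\Big)^{1/6}\Big\}$$

*evaluations.*

**Proof:** If $r<\eta/L$, use Han's method as above. Otherwise use the secant method. By Lemma 4.1 it makes at most $1+8(\Delta+\delta/2)/\tau\le13\Delta/\tau$ cycles. Each costs at most $T+1\le5\sqrt{Lr/\eta}$ evaluations, and the result is correct by Lemma 4.2. In both cases the total is at most $CQ\min\{1,\sqrt{\eta/(Lr)}\}$. Substituting the value of $r$ completes the proof. ∎

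The term in $M$ is $\Delta L^{1/2}M^{1/4}\varepsilon^{-7/4}$, which for small $\varepsilon$ is already necessary for a single function [12]. For Han's choice $\delta=\varepsilon$ the other term dominates, and the two theorems give the following result.

**Corollary 4.4:** *Fix $L,\Delta>0$ and $M\ge0$. Let $\mathcal N(\varepsilon,m)$ be the least number of evaluations with which a deterministic method finds an $(\varepsilon,\varepsilon)$-stationary point for every problem with $m$ functions, in any dimension, satisfying (1.2). There are positive constants $c',C'$, depending only on $L,M,\Delta$, such that for small $\varepsilon$ and $C'\log(1/\varepsilon)\le\log m\le1/\varepsilon$,*

$$c'\,\varepsilon^{-11/6}\Big(\frac{\log m}{\log(1/\varepsilon)}\Big)^{1/6}\le\mathcal N(\varepsilon,m)\le C'\,\varepsilon^{-11/6}(\log m)^{1/6}.$$

*If $\log m\ge C'\varepsilon^{-1}\log(1/\varepsilon)$, then $\mathcal N(\varepsilon,m)$ is of exact order $\varepsilon^{-2}$, and Han's method with the matrix $LI$ attains it.*

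**Proof:** The upper bounds are Theorem 4.3 and the bound $2Q+1$. For the lower bounds, apply Theorem 3.4 with $g=\lfloor\log m/(C\log Q)\rfloor$ in the first case and with $g=\lceil L/\varepsilon\rceil$ in the second. Repeating functions brings their number up to $m$ and does not affect (1.3). ∎

## 5. Conclusions

Curvature learned from gradients improves the worst-case cost of minimizing a maximum of polynomially many smooth functions, but by less than it does for one function. With a common tolerance on the gradient and on total complementarity, the optimal deterministic exponent is $11/6$ rather than $7/4$. It rises to $2$ as the number of functions becomes exponential. The lower bound holds for every deterministic rule for updating the matrices, including rules that keep a separate matrix for each function. Since the hard functions are quadratic, bounds on higher derivatives cannot remove it.

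Three questions are not answered here. The first is whether randomization lowers the exponent, since Lemma 3.3 depends on exact orthogonality to the queries. The second is whether the exponent changes when all gradients obey a bound independent of $\varepsilon$. The third is whether the factor $(\log1/\varepsilon)^{1/6}$ between the two bounds in Corollary 4.4 can be removed.
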